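# Bounds on High Order Binary Perceptrons: VC-Dimension in Place of Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of the polynomial of a high order perceptron is usually measured by its degree or by its number of terms. The VC-dimension $d$ of its set of terms is at most the degree and at most the logarithm of the number of terms, and it can stay bounded while both grow. We show that three basic theorems on polynomials of low degree need only a bound on $d$. First, Bonami's hypercontractive inequality holds for all even moments, with the same constant. Second, the Kindler–Safra theorem holds: a Boolean function close to such a polynomial is close to a Boolean function with at most $4^{d-1}$ terms, and this number is optimal. Third, a Bohnenblust–Hille inequality holds, with an exponent below 2 and a constant independent of the number of variables. As a consequence, every dichotomy of the $N$ cells of an arrangement in $\mathbb R^d$ is exactly represented by a polynomial of total weight at most $N^{1/2-1/(2d^2)+o(1)}$.

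## 1 Introduction

A high order perceptron evaluates a polynomial in inputs $\pm1$ and returns its sign. To be of any use the polynomial has to be simple, which ordinarily means that it has low degree or few terms. Mayoraz [21] showed that a low degree can be guaranteed by the data alone. If a set $D\subseteq\{-1,+1\}^n$ encodes the cells of an arrangement of $n$ half-spaces in $\mathbb R^d$, then every function on $D$ is a polynomial of degree at most $d$.

His proof studies the matrix with entry $\prod_{k\in K}b_k$ in row $b\in D$ and column $K\subseteq\{1,\dots,n\}$. This entry is symmetric in $K$ and the set of negative positions of $b$, so the matrix can also be read by rows. Each cell then becomes a term, and a combination of rows becomes a polynomial whose terms are taken from $D$. Such a polynomial may have degree $n$ and of the order of $n^d$ terms. Nevertheless, Mayoraz's theorem says that it is determined by its values on a Hamming ball of radius $d$, just as a polynomial of degree $d$ is.

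We show that the resemblance goes much further than linear algebra, and that it rests only on $D$ having VC-dimension at most $d$. The even moments of the polynomial obey Bonami's bound for degree $d$. If the polynomial is nearly Boolean, then rounding its coefficients makes it Boolean and leaves at most $4^{d-1}$ terms. If it is merely bounded, then its coefficients are bounded in $\ell_p$ for some $p<2$ depending only on $d$. None of these estimates depends on $n$.

Both readings of the matrix give information on perceptrons. When $D$ is the set of terms, a bounded polynomial can be learned from $O(\log n)$ random examples, whatever its degree. When $D$ is the set of data, every dichotomy can be realized with a total weight polynomially smaller than the general bound $\sqrt{|D|}$.

## 2 Definitions and Notations

The cube $B^n=\{-1,+1\}^n$ is a group under the coordinatewise product, with unit $\mathbf 1$. For $b,y\in B^n$ put
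$$S(b)=\{k\mid b_k=-1\},\qquad \chi_b(y)=\prod_{k\in S(b)}y_k .$$
Then $\chi_b(y)=\chi_y(b)$, and this expression is multiplicative in each argument. Every $F:B^n\to\mathbb R$ has a unique *spectral representation*
$$F=\sum_{b\in B^n}a_b\chi_b. \tag{1}$$
The *spectrum* of $F$ is the set of $b$ with $a_b\ne0$. The *degree* of $F$ is the largest $|S(b)|$ over the spectrum, and its *weight* is $\sum_b|a_b|$. Expectations, probabilities and the norms $\|F\|_q$ refer to the uniform distribution on $B^n$. Thus $a_b=\mathbb E\,F\chi_b$ and $\|F\|_2^2=\sum_ba_b^2$.

A set $D\subseteq B^n$ *shatters* $J\subseteq\{1,\dots,n\}$ if its projection on the coordinates in $J$ is the whole of $\{-1,+1\}^J$. Its *VC-dimension* is the largest size of a shattered set. It does not increase when we pass to a subset, delete a coordinate, or multiply $D$ by a fixed vector. The VC-dimension of a spectrum is at most the degree, and at most $\log_2$ of the number of terms.

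Throughout the paper $d\ge1$ is an integer. By Sauer's lemma [22], a set of VC-dimension at most $d$ has at most $(m+1)^d$ different projections on any $m$ coordinates.

Let $A,e\ge1$. We say that $D$ has *dual growth* $(A,e)$ if, for every $m\ge1$, every $m\times n$ matrix with rows in $D$ has at most $Am^e$ different columns. Three cases will be of interest.

- The Hamming ball $\{b\mid |S(b)|\le d\}$ has VC-dimension at most $d$ and dual growth $(d+1,1)$.
- For an arrangement $\mathcal H$ of $n$ half-spaces in $\mathbb R^d$, let $D_{\mathcal H}$ be the set of sign vectors of its cells, as in [21]. Its VC-dimension is at most $d$, because $d+1$ half-spaces make fewer than $2^{d+1}$ cells. It has dual growth $(2,d)$, because half-spaces cut out at most $2\sum_{i\le d}\binom{m-1}{i}\le2m^d$ subsets of $m$ points [9].
- Any set of VC-dimension at most $d$ has dual growth $(2^e,e)$ with $e=2^{d+1}$. Indeed, the columns of such a matrix form a set of VC-dimension less than $2^{d+1}$ [2], and Sauer's lemma applies to them.

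We use two classical inequalities. Bonami's inequality [6] states that $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ when $q\ge2$ and $F$ has degree at most $d$. Bernstein's inequality states that $|Q'(0)|\le\ell\max_{[-1,1]}|Q|$ for a polynomial $Q$ in one variable of degree at most $\ell$.

## 3 Main results

For the Hamming ball, the results of this section are known. Theorem 3.1 is then Bonami's inequality. Theorem 3.3 is the theorem of Kindler and Safra [18], which Keller and Klein [17] proved with a threshold exponential in $d$. Theorem 3.4 is the Bohnenblust–Hille inequality [5] on the cube, known there at the endpoint $p=2d/(d+1)$ [4, 10]. For an arbitrary set of $s$ terms, theorem 3.3 also recovers, with a different power of $s$, the stability theorem for sparse functions of Gopalan et al. [15].

As reported in [21], Gurvits obtained the interpolation theorem in terms of the VC-dimension. More recently, Chang and Fang [7] proved uncertainty principles showing that a Boolean function whose support has small VC-dimension has a spectrum that shatters a large set. Kirshner and Samorodnitsky [19] related fourth moments to the additive structure of the spectrum. We know of no earlier form of the theorems below in which the VC-dimension replaces the degree.

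The first proof combines the shifting of Alon [1] and Frankl [14] with the behaviour of sums under compression, which was exploited for instance in [16].

> **Theorem 3.1** If the spectrum of $F$ has VC-dimension at most $d$, then for every even integer $q\ge2$
> $$\|F\|_q\le(q-1)^{d/2}\|F\|_2 .$$
> Moreover, $\|F\|_1\ge3^{-d}\|F\|_2$.

**Proof:** Expanding (1) gives
$$\mathbb E\,F^q=\Phi(a):=\sum_{b^1\cdots b^q=\mathbf 1}a_{b^1}\cdots a_{b^q}.$$
Replacing the coefficients by their absolute values does not decrease $\Phi$, and it changes neither the spectrum nor $\|F\|_2$. We may thus assume $a\ge0$.

Fix a coordinate $k$ and write the points of $B^n$ as $(u,+)$ and $(u,-)$ according to that coordinate. The *compression* in direction $k$ puts, for each $u$, the larger of $a_{(u,+)}$ and $a_{(u,-)}$ at $(u,+)$, and the smaller at $(u,-)$. It preserves $\sum a_b^2$.

*A compression does not decrease $\Phi$.* Let $s_u=a_{(u,+)}+a_{(u,-)}$ and $t_u=a_{(u,+)}-a_{(u,-)}$. These are the coefficients of the restrictions of $F$ to $y_k=+1$ and $y_k=-1$, so
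$$\Phi(a)=\tfrac12\big(\Phi(s)+\Phi(t)\big).$$
The compression leaves $s$ unchanged and replaces $t$ by $|t|$.

*A compression does not increase the VC-dimension of the spectrum.* Let $J$ be shattered by the new spectrum. If $k\notin J$, the old spectrum has the same projection on $J$. If $k\in J$, every pattern on $J\setminus\{k\}$ occurs in a point $(u,-)$ of the new spectrum. Both $(u,+)$ and $(u,-)$ then belong to the old spectrum, which therefore shatters $J$.

A compression that changes $a$ strictly decreases $\sum_ba_b|S(b)|$, and $a$ has finitely many rearrangements. Hence we reach a vector fixed by all compressions. Its spectrum is closed under changing a $-1$ into a $+1$, so it shatters $S(b)$ for each of its points $b$. The corresponding polynomial has degree at most $d$, and Bonami's inequality gives the first claim.

The second claim follows from the case $q=4$ and Hölder's inequality $\|F\|_2^3\le\|F\|_1\|F\|_4^2$. $\triangle$

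The next theorem is a stable form of integrality. Its proof is an induction in which a crude estimate improves itself, a scheme used for testing Reed–Muller codes in [3].

> **Theorem 3.2** Let the spectrum of $F$ have VC-dimension at most $d$, and suppose that
> $$\mathbb E\,\operatorname{dist}(F,\mathbb Z)^2\le\varepsilon\le 288^{-d}/32 .$$
> Let $G$ be obtained by rounding each coefficient of $F$ to a nearest multiple of $2^{-d}$. Then $\|F-G\|_2^2\le2\varepsilon$, and $G$ takes only integer values.

**Proof:** Write $\langle t\rangle$ for the distance from $t$ to $2^{-d}\mathbb Z$. This function is even and subadditive. Put $R=F-G$ and
$$\rho=\|R\|_2^2=\sum_b\langle a_b\rangle^2 .$$

The values of $G$ lie in $2^{-d}\mathbb Z$, so $\langle R(y)\rangle=\langle F(y)\rangle\le\operatorname{dist}(F(y),\mathbb Z)$. Every real $t$ satisfies $t^2\le\langle t\rangle^2+4^{d+1}t^4$: the first term suffices when $|t|\le2^{-d-1}$, and the second otherwise. The spectrum of $R$ is contained in that of $F$, so theorem 3.1 with $q=4$ yields
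$$\rho\le\varepsilon+4\cdot36^d\rho^2. \tag{2}$$

We prove $\rho\le2\varepsilon$ by induction on $n$, with $d$ fixed. Suppose first that $n\le d$, and round the *values* of $F$ to nearest integers. The resulting function has coefficients in $2^{-n}\mathbb Z\subseteq2^{-d}\mathbb Z$, so $\rho\le\varepsilon$ by Parseval's identity.

Now let $n>d$ and $J=\{1,\dots,d+1\}$. For each $k\in J$ there is a sign $\sigma_k$ such that the restriction of $F$ to $y_k=\sigma_k$ has mean square distance at most $\varepsilon$ from $\mathbb Z$. The coefficients of this restriction are $a_{(u,+)}+\sigma_ka_{(u,-)}$, and its spectrum lies in a projection of the spectrum of $F$. The induction hypothesis gives
$$\sum_u\big(\langle a_{(u,+)}\rangle-\langle a_{(u,-)}\rangle\big)^2\le\sum_u\langle a_{(u,+)}+\sigma_ka_{(u,-)}\rangle^2\le2\varepsilon. \tag{3}$$

Partition $B^n$ into the subcubes $Q$ obtained by fixing the coordinates outside $J$. Let $E_Q$ be the sum of $(\langle a_b\rangle-\langle a_{b'}\rangle)^2$ over the edges $bb'$ of $Q$. By (3), $\sum_QE_Q\le2(d+1)\varepsilon$.

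Since $J$ is not shattered, each $Q$ contains a point where $a$ vanishes. Every $b\in Q$ is joined to this point by a path of at most $d+1$ edges of $Q$. The Cauchy–Schwarz inequality gives $\langle a_b\rangle^2\le(d+1)E_Q$. Summing over all $b$,
$$\rho\le2^{d+2}(d+1)^2\varepsilon\le4\cdot8^d\varepsilon\le36^{-d}/8 .$$
The last term of (2) is therefore at most $\rho/2$. This gives $\rho\le2\varepsilon$ and completes the induction.

It remains to see that $G$ is integer valued. We have $\mathbb E\,\operatorname{dist}(G,\mathbb Z)^2\le(1+\sqrt2)^2\varepsilon\le6\varepsilon$. A non-integer value of $G$ is at distance at least $2^{-d}$ from $\mathbb Z$, so
$$\Pr(G\notin\mathbb Z)\le6\cdot4^d\varepsilon<2^{-d}.$$
For any $y,h^1,\dots,h^d\in B^n$, with $g_b$ denoting the coefficients of $G$,
$$\sum_{I\subseteq\{1,\dots,d\}}G\Big(y\prod_{i\in I}h^i\Big)=\sum_bg_b\,\chi_b(y)\prod_{i=1}^d\big(1+\chi_b(h^i)\big).$$
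The right side is an integer, since each product over $i$ is $0$ or $2^d$. Fix $y$ and take the $h^i$ independent and uniform. Each of the $2^d-1$ arguments with $I\ne\emptyset$ is uniform, so with positive probability $G$ is an integer at all of them. The remaining term $G(y)$ is then an integer too. $\triangle$

> **Theorem 3.3** Let $D\subseteq B^n$ have VC-dimension at most $d$. Let $f:B^n\to\{-1,+1\}$ be a Boolean function whose squared coefficients outside $D$ have sum $\varepsilon\le288^{-d}/32$. Then there is a Boolean function $g$, with spectrum in $D$ and with at most $4^{d-1}$ terms, such that $\Pr(f\ne g)\le3\varepsilon/4$.

**Proof:** Let $F$ consist of the terms of $f$ that lie in $D$. Since $\|f-F\|_2^2=\varepsilon$, theorem 3.2 applies to $F$. Call $g$ the rounded polynomial. Its spectrum lies in $D$, so by orthogonality
$$\|f-g\|_2^2=\varepsilon+\|F-g\|_2^2\le3\varepsilon .$$
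The coefficients of $g^2-1$ are multiples of $4^{-d}$, and their absolute values are at most
$$\mathbb E\,|g^2-f^2|\le\|g-f\|_2\,\|g+f\|_2\le3\sqrt{3\varepsilon}<4^{-d}.$$
Hence they all vanish and $g$ is Boolean. It follows that $\Pr(f\ne g)=\|f-g\|_2^2/4\le3\varepsilon/4$.

To count the terms, take $c\in D$. The function $(1+g\chi_c)/2$ is integer valued. Its spectrum lies in $cD$, a set of VC-dimension at most $d$ that contains $\mathbf 1$. By theorem 3.2 with $\varepsilon=0$, its coefficients are multiples of $2^{-d}$. The coefficients of $g$ are thus multiples of $2^{1-d}$. Their squares add up to 1, so at most $4^{d-1}$ of them are non-zero. $\triangle$

In particular, if a Boolean function has $s\ge2$ terms and its spectrum has VC-dimension exactly $d$, then
$$2^d\le s\le4^{d-1}.$$
The upper bound is attained by the function in which $d-1$ address bits select one of $2^{d-1}$ further variables.

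The threshold in theorem 3.3 has to be exponentially small. To see this, let $D$ be the Hamming ball and let $f$ be the conjunction of $d+1$ variables, with $n=d+1$. Then $\varepsilon=4^{-d}$, while $f$ differs from every function of degree at most $d$ with probability at least $2^{-d-1}>3\varepsilon/4$.

We turn to bounded functions. The usual proofs of the Bohnenblust–Hille inequality rely on each term having few variables, and compression gives no control of the maximum norm. We use instead the differences of nearly equal coordinates, as Chazelle and Welzl [8] did for spanning trees with few crossings. We combine them with a truncation in the spirit of Drury [11], and with the packing and chaining arguments of Dudley [12].

> **Theorem 3.4** Let $D\subseteq B^n$ have VC-dimension at most $d$ and dual growth $(A,e)$, and let $p>2de/(de+1)$. Then every $F=\sum_{b\in D}a_b\chi_b$ satisfies
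> $$\Big(\sum_b|a_b|^p\Big)^{1/p}\le C\,\|F\|_\infty ,$$
> where $C$ depends only on $d,e,A,p$. In particular, for each $d$ there are $p<2$ and $C$ for which this holds whenever the spectrum has VC-dimension at most $d$.

**Proof:** The last sentence follows from the third case of section 2. For the main claim, we may assume that $p<2$, that $\|F\|_\infty=1$, and that $D$ is the spectrum of $F$. Fix $e'>e$ and $\beta>de'$ with $p>2\beta/(\beta+1)$. The letter $C$ denotes constants depending only on these parameters and on $d,e,A$.

For two coordinates $j,k$, call $W_{jk}=\{b\in D\mid b_j\ne b_k\}$ a *wedge*. In the first three steps, $X$ is a non-empty subset of $D$, and $\mu$ is the measure
$$\mu(Y)=\sum_{b\in X\cap Y}a_b^2 .$$

*Step 1: light wedges cover little.* We show that if $W_1,\dots,W_r$ are wedges with $\mu(W_i)\le\delta$, then
$$\mu\Big(\bigcup_iW_i\Big)\le C\sqrt\delta\,\log^2(2r). \tag{4}$$

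We may discard empty wedges. Let $L=\lfloor\log_2r\rfloor+1$. Choose $j$ uniformly in $\{1,\dots,L\}$, then keep each wedge independently with probability $2^{-j}$. Consider a point lying in $m\ge1$ wedges. For the value of $j$ with $2^{j-1}\le m<2^j$, it lies in exactly one kept wedge with probability
$$m2^{-j}(1-2^{-j})^{m-1}\ge1/8 .$$
Hence there is a subfamily, say $W_1,\dots,W_s$, with the following property. If $Z_i$ is the set of points lying in $W_i$ and in no other wedge of the subfamily, then
$$\sum_{i\le s}\mu(Z_i)\ge\frac1{8L}\,\mu\Big(\bigcup_{i\le r}W_i\Big). \tag{5}$$

For $I\subseteq\{1,\dots,s\}$, let $F_I$ be the sum of the terms $a_b\chi_b$ over the $b\in D$ with $\{i\le s\mid b\in W_i\}=I$. Membership in these wedges depends on at most $2r$ coordinates. By Sauer's lemma, at most $M=(2r+1)^d$ of the $F_I$ are non-zero.

Let $h^i\in B^n$ be negative exactly at the two coordinates defining $W_i$. For $b\in D$ we have $\chi_b(h^i)=-1$ precisely when $b\in W_i$. So for $z\in\{-1,+1\}^s$,
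$$F\Big(y\prod_{i:\,z_i=-1}h^i\Big)=\sum_IF_I(y)\prod_{i\in I}z_i .$$
Fix $y$. The right side is multilinear in $z$ and bounded by 1 at the vertices of $[-1,1]^s$. It is therefore bounded by 1 on all of $[-1,1]^s$, and each $|F_I(y)|\le1$.

Substitute $z_i=t\operatorname{sgn}F_{\{i\}}(y)$. We get a polynomial $P(t)=\sum_jc_jt^j$ with
$$\max_{[-1,1]}|P|\le1,\qquad\sum_j|c_j|\le M,\qquad c_1=\sum_i|F_{\{i\}}(y)| .$$
Its truncation at degree $\ell=\lceil\log_2M\rceil$ is bounded by 2 on $[-\frac12,\frac12]$. Bernstein's inequality, rescaled to this interval, gives $c_1\le4\ell$.

Now average over $y$ and apply theorem 3.1 to each $F_{\{i\}}$. This gives
$$\sum_i\|F_{\{i\}}\|_2\le4\cdot3^d\ell .$$
On the other hand, $\|F_{\{i\}}\|_2\ge\mu(Z_i)^{1/2}\ge\mu(Z_i)/\sqrt\delta$. Together with (5), this proves (4).

*Step 2: few coordinates are far apart.* Suppose $\mu(X)\le T\le1$, and define the distance between coordinates $j$ and $k$ as $\mu(W_{jk})/T$. Let $0<\theta\le1$, and consider $r\ge2$ coordinates at pairwise distances greater than $\theta$.

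Draw $m=\lceil2\theta^{-1}\ln r\rceil$ independent points from $\mu/\mu(X)$. Two given coordinates among these $r$ agree on all $m$ points with probability at most $(1-\theta)^m\le r^{-2}$. Some sample therefore distinguishes all $r$ coordinates, and the dual growth gives $r\le Am^e$. As $e'>e$, it follows that
$$r\le C\theta^{-e'}. \tag{6}$$

*Step 3: removing few points halves the bound on the mass.* We show that if $\mu(X)\le T\le1$, then some $Y\subseteq X$ satisfies
$$|Y|\le CT^{-\beta},\qquad\mu(X\setminus Y)\le T/2. \tag{7}$$

For $i\ge0$, let $J_i$ be a maximal set of coordinates at pairwise distances greater than $2^{-i}$. Every coordinate is within $2^{-i}$ of $J_i$, and $|J_i|\le C2^{e'i}$ by (6). To each $k\in J_{i+1}$ assign a *parent* $k'\in J_i$ within distance $2^{-i}$. Let $U_i$ be the union of the wedges $W_{kk'}$ so obtained. By (4),
$$\mu(U_i)\le C\sqrt T\,2^{-i/2}(i+1)^2 .$$
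Let $i_0\ge0$ be the least integer such that the sum of these bounds over $i\ge i_0$ is at most $T/2$. Then $2^{i_0}\le CT^{-1}\log^4(2/T)$. Put
$$Y=X\setminus\bigcup_{i\ge i_0}U_i ,$$
so that the second inequality of (7) holds.

For $i$ large, every coordinate is at distance 0 from an element of $J_i$, and thus agrees with it on all of $X$. From that element, follow the parents down to $J_{i_0}$. This chain does not depend on the point considered, and each point of $Y$ takes a constant value along it. A point of $Y$ is therefore determined by its coordinates in $J_{i_0}$. Sauer's lemma gives
$$|Y|\le(|J_{i_0}|+1)^d\le C2^{de'i_0}\le CT^{-\beta},$$
which proves (7).

*Step 4: summation.* Since $\sum a_b^2\le1$, we can apply (7) to $X=D$ with $T=1$, then to the remaining points with $T=1/2$, and so on. This partitions $D$ into sets $Y_0,Y_1,\dots$ with $|Y_j|\le C2^{\beta j}$ and $\sum_{b\in Y_j}a_b^2\le2^{-j}$. By Hölder's inequality,
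$$\sum_b|a_b|^p\le\sum_j|Y_j|^{1-p/2}\,2^{-jp/2}\le C\sum_{j\ge0}2^{j(\beta(2-p)-p)/2}.$$
The series converges because $p>2\beta/(\beta+1)$. $\triangle$

Reading the matrix by columns again turns this inequality into a statement on perceptrons.

> **Theorem 3.5** Let $D$ be as in theorem 3.4, let $N=|D|$, and let $\eta>0$. Every partial Boolean function $f:D\to\{-1,+1\}$ is exactly represented by a polynomial of weight at most
> $$C\,N^{\frac12-\frac1{2de}+\eta},$$
> where $C$ depends only on $d,e,A,\eta$. For an arrangement in $\mathbb R^d$ and $D=D_{\mathcal H}$, one can take $e=d$.

**Proof:** We minimize $\sum_y|w_y|$ subject to $\sum_yw_y\chi_y(b)=f(b)$ for all $b\in D$. These constraints can be satisfied, by (1). By linear programming duality and the identity $\chi_y(b)=\chi_b(y)$, the minimum equals
$$\max\Big\{\sum_{b\in D}a_bf(b)\ \Big|\ \Big\|\sum_{b\in D}a_b\chi_b\Big\|_\infty\le1\Big\}.$$
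By Hölder's inequality and theorem 3.4, this is at most $CN^{1-1/p}$. It remains to take $p$ close enough to $2de/(de+1)$. $\triangle$

Bounded VC-dimension is the exact condition for results of this kind among families of sets closed under deleting coordinates. Indeed, such a family of unbounded VC-dimension contains every cube $B^m$. On $B^m$, the indicator of a point has $\|F\|_4/\|F\|_2=2^{m/4}$. For even $m$, a bent function is Boolean and has $2^m$ coefficients of absolute value $2^{-m/2}$. These examples rule out uniform versions of theorems 3.1, 3.3 and 3.4.

We have not determined the best exponent in theorem 3.4. The Hamming ball shows that no exponent below $2d/(d+1)$ is possible [4, 10], so the theorem is optimal for $e=1$, apart from the endpoint. Whether $2d/(d+1)$ suffices for every set of VC-dimension $d$ remains open.

## 4 Simple usage of the results

Consider the board of go used as an example in [21], with its positions separated by horizontal and vertical lines, and let its size grow. Put a black or a white stone on each of the $N$ positions, coded by $a_b=\pm1$. A move chooses a line and reverses all the colours on its negative side. After the moves in $S(y)$, the excess of one colour over the other is $|F(y)|$, with $F$ as in (1). Here $d=2$ and $e=1$, so theorem 3.4 guarantees an excess of $N^{3/4-o(1)}$ from every initial colouring. This is the classical exponent of the Gale–Berlekamp switching game, given by Littlewood's inequality [20].

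The classical argument treats the rows of the board independently, and it is not available once the lines are tilted and cross each other. Theorem 3.4 still applies, now with $e=2$. On the $N$ cells of *any* arrangement of lines, and from any initial colouring, an excess of $N^{5/8-o(1)}$ can be reached, whereas random moves give only about $\sqrt N$. For $n$ lines in general position, Hoeffding's inequality shows that a random colouring keeps every excess below $C\sqrt{nN}=O(N^{3/4})$. The true exponent of this game thus lies between $5/8$ and $3/4$.

For a second example, let the inputs be $n$ pixels placed anywhere in the plane. Allow one term for each disc, namely the product of the pixels inside it. The degree can be $n$ and the number $N$ of terms can be of order $n^3$, but the set $D$ of terms has VC-dimension at most 3. Let $F$ be an unknown polynomial with these terms and with values in $[-1,1]$. We can learn it by the thresholding method that Eskenazis and Ivanisvili [13] introduced for low degree.

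By Hoeffding's inequality, $O(\tau^{-2}\log N)$ uniform examples estimate all the coefficients within $\tau$, with probability at least $9/10$. Keep only the estimates larger than $2\tau$ in absolute value. A coefficient that is kept has $|a_b|>\tau$ and error at most $\tau$. A coefficient that is dropped has $|a_b|\le3\tau$. With $p<2$ given by theorem 3.4, the total squared error is at most
$$(3\tau)^{2-p}\sum_b|a_b|^p\le C\tau^{2-p}.$$
Any fixed accuracy is therefore reached with $O(\log n)$ examples. The same holds for every known set of terms of bounded VC-dimension, since Sauer's lemma gives $\log N=O(\log n)$.
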